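\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eff}{\vec{\beta}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\WReg}{\mathrm{WReg}}
\newcommand{\idle}{\mathrm{idle}}
\newcommand{\Gini}{\Phi_{\mathrm{Gini}}}

\title{Ranked Prioritization from the Ranking Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conservation planners often know which species are most at risk but not by how much, and the order changes as threats and patrols take effect. The existing bandit model of ranked prioritization holds this order fixed. We study a planner who observes her patrol outcomes, but sees only how $G$ groups \emph{rank} by their hidden cumulative need.
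(1)~We reduce the choice of priorities to prediction with expert advice in which the only feedback is the ranking of cumulative payoffs. Over $T$ rounds, the minimax regret of that problem lies between $\Omega(T\min\{1,\log\log G/\log T\})$ and $O(T(\log\log G)^2/\log T)$. Learning is thus possible with superpolynomially many groups, whereas a learner shown only the top group has linear regret once $G$ is polynomial in $T$. For the maximum-need and Gini objectives, this gives no-regret patrols under adversarial threats, against an oracle that optimizes each round separately.
(2)~For the Gini objective with strongly concave Lipschitz rewards, a fine effort grid and enough weight on reward, the minimax patrol regret is $\Theta(T/\log^2T)$.
(3)~Under i.i.d.\ threats, regret $\tilde O(\sqrt T)$ is achievable for every convex rank-weighted sum of needs. Every other symmetric, convex, positively homogeneous objective forces linear regret on some instance.
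\end{abstract}

\section{Introduction}

A ranger patrol protects every species that lives where it is sent, and some of those species are far closer to extinction than others. \citet{xu2022ranked} brought this concern into combinatorial bandits. Their planner learns where to find snares while favoring groups according to a known priority order, such as the one given by the IUCN Red List. They use an order because the data needed to say \emph{how much} more one species needs protection are rarely available.

Their order never changes, so their objective is a fixed weighted sum of rewards and the ranking plays no further part in learning. In practice a ranking summarizes quantities that move. Habitat loss pushes a species up the list, and successful protection moves it down. A planner who acts on the list changes it, and never sees the numbers behind it. This raises the question that motivates an ordinal model in the first place: \emph{can a planner who sees only the ranking allocate as well as one who sees the numbers?}

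The natural approach, recomputing the weights from the latest ranking, has linear regret (Section~\ref{sec:example}). Existing theory is also discouraging. \citet{liu2026ranking} prove that learning from nearly exact rankings of cumulative payoffs has regret linear in $T$ up to logarithmic factors, and their algorithms for this feedback need the rankings to be noisy. We show that exact rankings do suffice, even for a very large number of groups. Our contributions are as follows.

\begin{enumerate}[leftmargin=*,topsep=3pt]
\item We give RankDescent, an algorithm for $G$ experts that sees only the ranking of their cumulative payoffs and has regret $O(T(\log\log G)^2/\log T)$ on every bounded sequence (Theorem~\ref{thm:upper}). The bound is optimal up to a factor $O(\log\log G)$. The lower ranks are essential: with only the top-ranked expert revealed, regret is $\Omega(T\min\{1,\log G/\log T\})$ (Theorem~\ref{thm:lower}). Combined with CUCB, RankDescent gives no-regret patrols for the maximum-need and Gini objectives (Corollary~\ref{cor:patrol}).
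\item The metric of \citet{xu2022ranked} is the Gini objective with the ranking frozen. For this objective we show that the minimax patrol regret under adversarial threats is $\Theta(T/\log^2T)$, assuming strongly concave Lipschitz rewards, a fine effort grid and weight at least $3/4$ on reward (Theorem~\ref{thm:gini}).
\item Under i.i.d.\ threats, we determine which symmetric, convex, positively homogeneous objectives can be learned from rankings. They are exactly the rank-weighted sums, and for these the regret is $\tilde O(\sqrt T)$, the same order in $T$ as with full measurements (Theorem~\ref{thm:steady}).
\end{enumerate}

\section{Problem formulation}

We keep the allocation model of \citet{xu2022ranked}. There are $N$ locations, $G\ge2$ groups and $T\ge2$ rounds. A known fraction $d_{gi}$ of group $g$ lives at location $i$, with $\sum_i d_{gi}=1$. An action $\eff$ gives each location one of $J$ effort levels, among them $0$, subject to $\sum_i\beta_i\le B$. After playing $\eff_t$, the planner observes $X_i^{(t)}\in[0,1]$ at each location. Its conditional mean is $\mu_i(\beta_{t,i})$, for an unknown function $\mu_i$. The expected reward and the benefit to group $g$ are
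\[
\mu(\eff)=\sum_i\mu_i(\beta_i),\qquad b_g(\eff)=\sum_i d_{gi}\,\mu_i(\beta_i)\in[0,1].
\]

Each group also has a hidden \emph{need}. The vector of needs starts at $s_0=0$ and evolves as
\[
s_t=s_{t-1}+z_t,\qquad z_t=a_t-b(\eff_t)\in[-1,1]^G .
\]
Here $a_t\in[0,1]^G$ is a hidden \emph{pressure}. Unless stated otherwise, it is chosen by an adversary who knows the whole past, including $\eff_t$. At each time $t\ge0$ the planner sees the groups sorted by decreasing need, with ties broken by index. She receives no other information about $s_t$ or $a_t$.

\subsection{Measuring prioritization when the ranking moves}

Write $s_{[1]}\ge\dots\ge s_{[G]}$ for the sorted entries of $s$. A \emph{rank-weighted} cost, or generalized Gini index \citep{weymark1981}, is
\[
\Phi(s)=\sum_{j=1}^G w_j\,s_{[j]},\qquad w_1\ge\dots\ge w_G,
\]
which we normalize so that $\|w\|_1\le2$. We call $p\in\R^G$ \emph{admissible} if $\ip ps\le\Phi(s)$ for all $s$. The admissible vectors are the convex combinations of permutations of $w$, so they satisfy $\|p\|_1\le2$.

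Two cases are of particular interest. For $2\le k\le G$, let $\Phi_k(s)$ be the expected largest need in a uniformly random set of $k$ groups \citep[cf.][]{donaldson1980}. Thus $\Phi_G(s)=\max_g s_g$. The Gini cost is
\[
\Gini(s)=\binom G2^{-1}\sum_{g<h}|s_g-s_h|=2\Phi_2(s)-\frac2G\sum_g s_g .
\]

\subsection{Objective with prioritization and reward}

For $\lambda\in(0,1]$, the planner wants to maximize
\[
V=\lambda\sum_{t=1}^T\mu(\eff_t)-(1-\lambda)\,\Phi(s_T).
\]
Suppose $\Phi=\Gini$ and the ranking stays $\langle1,\dots,G\rangle$. Then $-\Phi(s_T)$ equals $\sum_t\binom G2^{-1}\sum_{g<h}(b_g(\eff_t)-b_h(\eff_t))$ plus a term that depends only on the pressures. So $V$ reduces to the objective of \citet{xu2022ranked}.

Our benchmark is an oracle that knows $\mu$, sees each round's pressure, and picks the best lottery $\pi$ over actions for that round:
\[
v(a)=\max_\pi\Big\{\lambda\,\E_\pi\mu(\eff)-(1-\lambda)\,\Phi\big(a-\E_\pi b(\eff)\big)\Big\},
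\qquad \Regret_T=\E\Big[\sum_{t=1}^T v(a_t)-V\Big].
\]
Sections~\ref{sec:steady} and~\ref{sec:general} treat stronger oracles that balance needs across rounds.

\section{Approach}

\subsection{From patrols to priority weights}

In each round we first choose admissible weights $p_t$ for the groups and then solve a weighted bandit problem. Define
\[
\Gamma_i(p)=\lambda+(1-\lambda)\sum_g p_g d_{gi},\qquad
f_p(\eff)=\sum_i\Gamma_i(p)\mu_i(\beta_i),\qquad h(p)=\max_{\eff}f_p(\eff).
\]
Suppose level $j$ has been played $n$ times at location $i$. Let $\hat\mu(i,j)$ be its empirical mean, taken to be $0$ if $n=0$, and let $r(i,j)=\sqrt{\ln(2NJT^2)/(2\max\{1,n\})}$. Following CUCB \citep{chen2016}, we play the feasible action that maximizes the sum of the indices $\Gamma_i(p_t)\hat\mu(i,j)+|\Gamma_i(p_t)|\,r(i,j)$.

The quality of the weights is measured by the \emph{weight regret}
\[
\WReg_T=\Phi(s_T)-\sum_{t=1}^T\ip{p_t}{z_t}.
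\]
The next lemma is a standard primal--dual decomposition \citep[cf.][]{agrawal2014}. Put $\mathcal E_T=N\sqrt{JT\log(NJT)}$.

\begin{lemma}\label{lem:reduction}
Let $\Phi$ be rank-weighted.
\begin{enumerate}[label=(\alph*),leftmargin=*,topsep=2pt,itemsep=0pt]
\item For any actions and any admissible $p_1,\dots,p_T$, even if chosen in hindsight,
\[
\sum_t v(a_t)-V\le\sum_t\big(h(p_t)-f_{p_t}(\eff_t)\big)+(1-\lambda)\WReg_T .
\]
\item If each admissible $p_t$ depends only on the past and $\eff_t$ is chosen by the index rule, then $\E\sum_t\big(h(p_t)-f_{p_t}(\eff_t)\big)=O(\mathcal E_T)$.
\end{enumerate}
\end{lemma}

If needs were observed, online gradient ascent would give $\WReg_T=O(\sqrt{GT})$ \citep{zinkevich2003}. The difficulty is to choose $p_t$ from rankings. We isolate it as the \emph{weight game}. The increments $z_t\in[-1,1]^G$ are arbitrary, and the learner picks a probability vector $p_t$ after seeing only the rankings of $s_0,\dots,s_{t-1}$. Her regret is $\WReg_T$ with $\Phi=\Phi_G$. This is prediction with expert advice, with the groups as experts and $z_t$ as their payoffs.

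\subsection{Why the latest ranking is not enough}\label{sec:example}

Take $G=2$, $\Phi=\Gini$, $\lambda=1/2$ and zero pressure. One of three locations can be patrolled in each round. Location 1 holds group 1, location 2 holds group 2, and each yields reward $1/2$ when patrolled. Location 3 holds neither group and yields $3/4$.

Weights taken from the latest ranking are $\pm(1,-1)$. They value the needier group's location at $1/2$ and location 3 at $3/8$. Even with $\mu$ known, this rule never visits location 3. It earns at most $1/4$ per round, while $v(0)=3/8$. The rule treats a near tie as it would a large gap.

\subsection{Searching down the ranking}

The history of rankings does carry numerical information: two groups that traded places $u$ rounds ago differ in need by at most $2u$. This suggests holding a recent leader and dropping it once it has not led for some time. The cost of that rule grows with the number of groups that take turns in the lead.

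RankDescent avoids this cost by following a \emph{lower} part of the ranking. If many groups take turns in the lead, a random sample of the groups contains one of them, so the sample's leader is almost as needy as the true leader. We thin the groups repeatedly and run a binary search for a sample whose leader is close to the top but has few rivals.

Let $\ell=\ell(G)=\lceil\log_2\log_2(2G)\rceil$ and $K=2^\ell$. Draw nested sets $[G]=A_0\supseteq A_1\supseteq\dots\supseteq A_{K-1}$, keeping each member independently with probability $1/2$ at each step, and put $A_K=\emptyset$. The \emph{leader} of $A_x$ is its highest-ranked member. Let $\idle_{x,g}(t)$ be the time since $g$ last led $A_x$. It is $0$ for the current leader and $\infty$ if $g$ has never led.

Repeatedly halving $[0,K)$ gives a binary tree of intervals. Write $I^-$ and $I^+$ for the left and right halves of $I$. Each interval has a clock, with $u_I(-1)=\infty$:
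\begin{equation}\label{eq:clock}
\begin{aligned}
u_{[x,x+1)}(t)&=\begin{cases}0&\text{if $A_x$ has a leader at time $t$ and it lies in $A_{x+1}$,}\\ u_{[x,x+1)}(t-1)+1&\text{otherwise,}\end{cases}\\
u_I(t)&=\min\{u_I(t-1)+1,\ u_{I^-}(t)+u_{I^+}(t)\}\qquad\text{if $I$ is not a leaf.}
\end{aligned}
\end{equation}
A small clock on $[x,x')$ certifies that the leaders of $A_x$ and $A_{x'}$ have similar needs.

Each step of the search compares a clock with its own random threshold. Put
\[
c_j=T^{1-j/(\ell+1)},\qquad \rho=\tfrac12T^{1/(\ell+1)}.
\]
For $j=1,\dots,\ell+1$, the threshold $\theta_j$ has density $1/(\theta\ln\rho)$ on $[c_j,\rho c_j]=[c_j,c_{j-1}/2]$. The thresholds are independent of each other and of the sets.

\begin{algorithm}[t]
\caption{RankDescent (one run)}\label{alg:descent}
\begin{algorithmic}[1]
\STATE Draw the sets $A_x$ and the thresholds $\theta_1,\dots,\theta_{\ell+1}$
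\FOR{$t=1,\dots,T$}
\STATE Use the ranking of $s_{t-1}$ to update the idle times and the clocks~\eqref{eq:clock}
\STATE $I_1\gets[0,K)$
\FOR{$j=1,\dots,\ell$}
\STATE \textbf{if} $u_{I_j^-}(t-1)<\theta_j$ \textbf{then} $I_{j+1}\gets I_j^+$ (``descend'') \textbf{else} $I_{j+1}\gets I_j^-$
\ENDFOR
\STATE Let $x(t)$ be the left endpoint of the leaf $I_{\ell+1}$
\IF{$t>1$, $x(t)=x(t-1)$ and $\idle_{x(t),g_{t-1}}(t-1)<\theta_{\ell+1}$}
\STATE $g_t\gets g_{t-1}$
\ELSE
\STATE $g_t\gets$ the leader of $A_{x(t)}$ at time $t-1$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:descent} describes one run. The weight vector $p_t$ is the distribution of $g_t$ over the sets and thresholds, given the observed rankings. It is a deterministic function of those rankings, so a guarantee for every fixed sequence also holds against an adaptive adversary. If $\ln T<5(\ell+1)$, we simply use uniform weights.

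\section{Regret analysis}

Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Achieving no regret under arbitrary pressure}

\begin{theorem}\label{thm:upper}
In the weight game, on every sequence $z_1,\dots,z_T\in[-1,1]^G$, RankDescent satisfies
\[
\max_g s_{T,g}-\sum_{t=1}^T\ip{p_t}{z_t}\ \le\ \frac{12\,(\ell+1)^2\,T}{\ln T},\qquad \ell=\lceil\log_2\log_2(2G)\rceil .
\]
\end{theorem}

\begin{proof}[Proof sketch]
Descending at step $j$ loses only when the clock later passes $\theta_j$, or when an earlier step changes its decision. Each such event costs $O(\theta_j)$. Clocks rise by at most one per round and $\theta_j$ is log-uniform, so the first kind of event costs $O(1/\ln\rho)$ per round. The second kind is rare, because earlier steps work on longer time scales. The search ends at a set $A_x$ none of whose recent leaders survived into $A_{x+1}$. Such a set has $O(\ell)$ recent leaders in expectation. The total is $O(\ell T/\ln\rho)$, and $\ln\rho\approx\ln T/(\ell+1)$.
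\end{proof}

The regret is $o(T)$ whenever $\log\log G=o(\sqrt{\log T})$. This allows, for example, $G=\exp((\log T)^{C})$ for any constant $C$.

\begin{corollary}\label{cor:patrol}
Let $\Phi=\Phi_k$, or let $\Phi=\Gini$ and $k=2$. There is a planner who, for all reward functions and every adversary, has
\[
\Regret_T\le\frac{24\,(\ell(k)+1)^2\,T}{\ln T}+O(\mathcal E_T).
\]
\end{corollary}

\begin{proof}
Run RankDescent within each set of $k$ groups and average the resulting weights. The average is admissible for $\Phi_k$, and its weight regret is the average of the individual weight regrets. For $\Gini$, replace the weights $p_t$ for $\Phi_2$ by $2p_t-(2/G)\mathbf 1$, which doubles the weight regret. Now apply Lemma~\ref{lem:reduction}.
\end{proof}

\subsection{Lower bounds and the value of the lower ranks}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following hold in the weight game for all $G,T\ge2$.
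\begin{enumerate}[label=(\alph*),leftmargin=*,topsep=2pt,itemsep=0pt]
\item Every learner has expected regret at least $cT\min\{1,\ell(G)/\ln T\}$ on some sequence.
\item Every learner who sees only the top-ranked group has expected regret at least $cT\min\{1,\ln G/\ln T\}$ on some sequence.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Each group repeatedly dips below zero and returns, with heavy-tailed return times. The feedback reveals how long each dip has lasted, but not whether the group is still falling. The dips are shaped so that every group drifts downward in conditional expectation, while some group is usually at zero. Independent dips prove (b). For (a) we nest the dips, so that the order of the lower ranks reveals nothing further.
\end{proof}

The cost of having $G$ groups is therefore polynomial in $\log\log G$ with the full ranking, and at least $\log G$ with the leader alone.

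\subsection{The exact rate under diminishing returns}

The lower bounds above concern the weight game. A patrol planner can do better than $T/\log T$, because with diminishing returns a small error in the weights has only a second-order effect.

\begin{theorem}\label{thm:gini}
Let $\Phi=\Gini$ and $\lambda\ge3/4$. Let the effort levels be $J=\lceil T^{1/3}\rceil+1$ equally spaced points of $[0,1]$, including both endpoints. Let each $\mu_i:[0,1]\to[0,1]$ be $L$-Lipschitz and $\sigma$-strongly concave.
\begin{enumerate}[label=(\alph*),leftmargin=*,topsep=2pt,itemsep=0pt]
\item For every $G$, there is a planner who has, against every adversary,
\[
\Regret_T=O\Big(\frac{L^2T}{\sigma\log^2T}\Big)+\tilde O\big(N(1+L)T^{2/3}\big).
\]
\item On an instance with $G=N=2$, $L=\sigma=1$ and $\lambda=3/4$, every planner has $\Regret_T=\Omega(T/\log^2T)$ against some adversary, even if she knows $\mu$.
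\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For (a), weight each pair of groups by the logarithm of the time for which its order has been unchanged. These weights are within $O(1/\log T)$, in root mean square, of hindsight weights whose weight regret is $O(\sqrt T)$. Strong concavity squares this error. For (b), the adversary cancels the effect of the patrols and adds a small multiple of the sequence from Theorem~\ref{thm:lower}(a).
\end{proof}

With observed needs, Lemma~\ref{lem:reduction} and gradient ascent give regret $\tilde O(T^{2/3})$ on the instance in (b). Against adversarial pressure, then, no algorithm using rankings can match the rate available from measurements.

\subsection{Steady pressure}\label{sec:steady}

Suppose now that the pressures are i.i.d.\ with unknown mean $\bar a$, each independent of all earlier events. By Jensen's inequality, no policy has $\E V>Tv(\bar a)$, so we compare with this stronger benchmark. The definitions of $V$ and $v$ make sense for any convex, positively homogeneous $\Phi$.

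\begin{theorem}\label{thm:steady}
Let $\Phi:\R^G\to\R$ be symmetric, convex and positively homogeneous, and let $\lambda\in(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=*,topsep=2pt,itemsep=0pt]
\item If $\Phi$ is rank-weighted with $\|w\|_1\le2$, there is a planner who, under any i.i.d.\ pressure, has
\[
Tv(\bar a)-\E V=O\big(G^2\sqrt T\log^{3/2}(GT)+\mathcal E_T\big).
\]
\item If $\Phi$ is not a positive multiple of a rank-weighted cost, there are two instances that differ only in a constant pressure, such that every planner has $Tv(\bar a)-\E V=\Omega(T)$ on one of them.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
When two groups trade places, the planner learns the difference between their mean pressures. When they never do, she learns almost nothing about that difference. A rank-weighted cost is linear while the order is fixed, so the missing differences do not affect her decisions. For any other cost they can.
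\end{proof}

The order $\sqrt T$ in (a) cannot be improved, since the model contains the two-armed bandit.

\section{Generalizability to other settings}\label{sec:general}

\paragraph{Infrequent assessments} Suppose the ranking is published only every $\tau$ rounds, where $\tau$ divides $T$ and $T/\tau\ge2$. Hold $p_t$ fixed within each period and apply Theorem~\ref{thm:upper} to the period averages of $z_t$. Corollary~\ref{cor:patrol} then holds with $\ln(T/\tau)$ in place of $\ln T$. Because the weights are constant within a period, the proof of Lemma~\ref{lem:reduction} also lets us replace each $a_t$ in the benchmark by its period average. So for any $\tau=o(T)$, the planner competes with an oracle that balances needs over whole periods.

\paragraph{Other domains} Theorems~\ref{thm:upper} and~\ref{thm:lower} use nothing about patrols. They apply whenever cumulative scores have bounded increments and only their order is disclosed, as with a leaderboard that hides its scores.

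\section{Related work}

\paragraph{Prioritization in multi-armed bandits} Our allocation model comes from \citet{xu2021dual} and \citet{xu2022ranked}. \citet{agrawal2014} optimize concave functions of cumulative outcomes, \citet{busa2017} treat the generalized Gini index, and \citet{pardeshi2026} study online allocation under social welfare functions. These works observe numerical outcomes for the quantities that enter the objective.

\paragraph{Learning from rankings} \citet{maran2024} introduced bandits in which arms are ranked by their empirical means. The closest work is that of \citet{liu2026ranking}. Our weight game is the zero-temperature case of their full-information, time-average model. They prove an $\tilde\Omega(T)$ lower bound at very low temperatures and sublinear regret at constant temperature. Theorem~\ref{thm:upper} is consistent with their lower bound and shows that its hidden logarithm leaves room for learning. The main content of Theorems~\ref{thm:upper} and~\ref{thm:lower} is the dependence on the number of groups.

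\paragraph{Sources of the techniques} Choosing a time scale at random to gain an inverse logarithm goes back to \citet{drucker2013}. For selective learning with numerical losses, \citet{qiao2021} obtain a bound that is doubly logarithmic in the number of models, using exponential weights. Nested random samples are familiar from distinct counting \citep{flajolet1985}. Our lower bounds use the return-time distribution of \citet{sibuya1979}. They are inspired by the martingale of \citet{azema1985}, which estimates a process from its signs and the age of its current excursion.

\section{Conclusion}

For the maximum-need and Gini objectives, a changing ranking is enough to allocate without regret under arbitrary pressure, and the number of groups costs at most a squared double logarithm. Under steady pressure, rankings achieve the usual $\sqrt T$ rate for precisely the rank-weighted objectives. This gives a reason, beyond convenience, for using weights that are determined by rank.

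Two gaps remain. The bounds for the weight game differ by a factor $\log\log G$. For patrols without diminishing returns, we have not determined where the worst-case rate lies between $T/\log^2T$ and $T/\log T$. The adversarial bounds are informative only at very long horizons, and we have not evaluated the algorithms on field data.

\appendix
\section{Full Proofs}\label{app:proofs}

\subsection{Reduction to weights (Lemma~\ref{lem:reduction})}

(a) We have $f_p(\eff)=\lambda\mu(\eff)+(1-\lambda)\ip p{b(\eff)}$. For admissible $p$, the inequality $\Phi\ge\ip p\cdot$ gives
\begin{equation}\label{eq:dual}
v(a)\le h(p)-(1-\lambda)\ip pa .
\end{equation}
Also $V=\sum_t\big(f_{p_t}(\eff_t)-(1-\lambda)\ip{p_t}{a_t}\big)-(1-\lambda)\WReg_T$. Subtracting proves the claim.

(b) By the Azuma--Hoeffding inequality and a union bound over arms and counts, with probability at least $1-1/T$ every estimate is always within its radius. On this event, the index sum of $\eff_t$ is at least $h(p_t)$. It also exceeds $f_{p_t}(\eff_t)$ by at most $2\sum_i|\Gamma_i(p_t)|\,r(i,\beta_{t,i})$. We have $|\Gamma_i|\le2$, and at each location the sum over rounds of $\max\{1,n\}^{-1/2}$ is at most $J+2\sqrt{JT}$. This gives $O(\mathcal E_T)$ when $J\le T$. Each round contributes at most $4N$ in any case, which covers both the failure event and $J>T$. \qed

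\subsection{Regret of RankDescent (Theorem~\ref{thm:upper})}

If $\ln T<5(\ell+1)$, the claim follows because regret is at most $2T$. Otherwise
\begin{equation}\label{eq:rho}
\ln\rho=\frac{\ln T}{\ell+1}-\ln2\ \ge\ \max\Big\{4,\ \frac{5\ln T}{6(\ell+1)}\Big\}.
\end{equation}
Fix the sequence $z_t$, and hence the rankings. Expectations are over the sets and thresholds. For nonempty $A_x$, let $M_x(t)=\max_{g\in A_x}s_{t,g}$. It changes by at most $1$ per round.

\paragraph{Clocks} By~\eqref{eq:clock}, every clock satisfies $u_I(t)\le u_I(t-1)+1$, and $u_I\le u_{I^-}+u_{I^+}$ if $I$ is not a leaf. For $I=[x,x')$, we claim that if $u_I(t)<\infty$ then $A_{x'}\neq\emptyset$ and
\begin{equation}\label{eq:gap}
0\le y_I(t):=M_x(t)-M_{x'}(t)\le2u_I(t).
\end{equation}
This follows by induction on $t$ and on the length of $I$. A leaf's gap is zero when its clock is reset, any gap grows by at most $2$ per round, and $y_I=y_{I^-}+y_{I^+}$. In the same way, $0\le M_x(t)-s_{t,g}\le2\,\idle_{x,g}(t)$ for $g\in A_x$.

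Let $I_j(t)$ be the interval $I_j$ in round $t$, and let $x_j(t)$ be its left endpoint. By~\eqref{eq:gap}, every set $A_{x_j(t)}$ is nonempty. Next we show that
\begin{equation}\label{eq:invariant}
u_{I_{j+1}(t)}(t-1)\ge\theta_j\qquad(1\le j\le\ell).
\end{equation}
If step $j$ does not descend, this is the outcome of the test. If it descends, then $u_{I_j^+}\ge u_{I_j}-u_{I_j^-}$ and $u_{I_j^-}<\theta_j$. For $j=1$ we have $u_{I_1}=\infty$, since $A_K=\emptyset$. For $j>1$, induction gives $u_{I_j}\ge\theta_{j-1}\ge2\theta_j$. In both cases \eqref{eq:invariant} follows.

\paragraph{Thresholds} For any fixed interval $Q$ of length at most $1$, the density of $\theta_j$ gives
\begin{equation}\label{eq:threshold}
\E\big[\theta_j\mathbf 1\{\theta_j\in Q\}\big]\le\frac1{\ln\rho},\qquad
\PP(\theta_j\in Q)\le\frac1{c_j\ln\rho},\qquad
\E\theta_j\le\frac{c_{j-1}}{2\ln\rho}.
\end{equation}
Say that step $j\le\ell$ \emph{times out} in round $t$ if $u_I(t-1)<\theta_j\le u_I(t)$ for $I=I_j^-(t)$. Given the sets and $\theta_1,\dots,\theta_{j-1}$, the interval $I$ is fixed. A timeout then requires $\theta_j$ to lie in a fixed interval of length at most $1$, so \eqref{eq:threshold} applies.

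\paragraph{How often the search changes} For $1\le j\le\ell+1$, let $R_j$ be the number of maximal stretches of rounds on which $I_j(t)$ is constant. It is independent of $\theta_j$. We claim that
\begin{equation}\label{eq:runs}
\E R_j\le T/c_{j-1}.
\end{equation}
This holds for $j=1$, since $R_1=1$ and $c_0=T$. Within a stretch of constant $I_j$, every change from descending to not descending is a timeout. The changes in the other direction outnumber these by at most one. So if step $j$ times out $U_j$ times in total, then $R_{j+1}\le2R_j+2U_j$. Using $c_{j-1}=2\rho c_j$ together with \eqref{eq:rho} and \eqref{eq:threshold},
\[
\E R_{j+1}\le\frac{T}{c_j}\Big(\frac1\rho+\frac2{\ln\rho}\Big)\le\frac T{c_j}.
\]

\paragraph{Cost of one search step} Define
\[
Y_j=\sum_{t=1}^T\big(M_{x_j(t)}(t)-M_{x_j(t)}(t-1)\big).
\]
Then $Y_1=\max_gs_{T,g}$. The difference $Y_j-Y_{j+1}$ is the sum of $y_I(t)-y_I(t-1)$, with $I=I_j^-(t)$, over the rounds in which step $j$ descends.

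Split these rounds into maximal stretches of consecutive rounds with the same $I_j$. On a stretch ending in round $t$, the sum telescopes. By~\eqref{eq:gap} it is at most
\[
y_I(t)\le2\big(u_I(t-1)+1\big)\le2(\theta_j+1)\le4\theta_j .
\]
Each stretch ends either with a timeout or at the end of one of the $R_j$ stretches of constant $I_j$. By \eqref{eq:threshold} and \eqref{eq:runs},
\begin{equation}\label{eq:step}
\E[Y_j-Y_{j+1}]\le\frac{4T}{\ln\rho}+4\,\E\theta_j\,\E R_j\le\frac{6T}{\ln\rho}.
\end{equation}

\paragraph{The final set has few recent leaders} Let $S_{x,t}=\{g\in A_x:\idle_{x,g}(t-1)<c_\ell\}$ and $S_t=S_{x(t),t}$. By~\eqref{eq:invariant}, the leaf clock at $x(t)$ is at least $\theta_\ell\ge c_\ell$. Hence no member of $S_t$ lies in $A_{x(t)+1}$.

For each fixed $x\le K-2$, the set $S_{x,t}$ is determined by $A_x$, and each of its members enters $A_{x+1}$ independently with probability $1/2$. The probability that it has at least $m$ members and is disjoint from $A_{x+1}$ is therefore at most $2^{-m}$. For $x=K-1$ we use $\E|A_{K-1}|=G2^{-(K-1)}\le1$. A union bound over $x$ gives
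\begin{equation}\label{eq:few}
\E|S_t|\le1+\sum_{m\ge1}\min\{1,K2^{-m}\}=\ell+2 .
\end{equation}

\paragraph{Cost of following the final set} Split the rounds into maximal stretches on which the pair $(x(t),g_t)=(x,g)$ is constant. The algorithm ensures $\idle_{x,g}(t-1)<\theta_{\ell+1}$ in each of these rounds. So a stretch ending in round $t$ contributes at most $M_x(t)-s_{t,g}\le4\theta_{\ell+1}$ to $Y_{\ell+1}-\sum_tz_{t,g_t}$.

At most $R_{\ell+1}$ stretches end because $x$ changes or $t=T$. Any other stretch ends because
\[
\idle_{x,g}(t-1)<\theta_{\ell+1}\le\idle_{x,g}(t).
\]
In that case $g\in S_t$, since $\theta_{\ell+1}<c_\ell$. Neither $x(t)$ nor $S_t$ depends on $\theta_{\ell+1}$, so we may apply~\eqref{eq:threshold} to each member of $S_t$. With \eqref{eq:runs} and \eqref{eq:few}, this gives
\[
\E\Big[Y_{\ell+1}-\sum_tz_{t,g_t}\Big]\le\frac{4(\ell+2)T}{\ln\rho}+\frac{2T}{\ln\rho}.
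\]
Add~\eqref{eq:step} for $j=1,\dots,\ell$, and use $\E z_{t,g_t}=\ip{p_t}{z_t}$. The regret is at most $10(\ell+1)T/\ln\rho$, and \eqref{eq:rho} completes the proof. \qed

\subsection{Lower bounds for the weight game (Theorem~\ref{thm:lower})}

We construct random sequences on which every learner has large expected regret.

\paragraph{Dips} Fix $\varepsilon\in(0,1/2]$ and put $\alpha=1-\varepsilon$. Each group has an \emph{age} $m_g(t)$, initially $0$. At each step, conditionally on the past, a group of age $m$ is reset to age $0$ with probability $\alpha/(m+1)$. Otherwise its age becomes $m+1$. The dependence between groups is specified below. Let $\mathcal F_t$ record all ages up to time $t$, and let $H_t$ be the number of groups of age $0$ at time $t$.

The time $\Lambda$ between resets satisfies $\PP(\Lambda>m)=Q(m):=\prod_{j=1}^m(1-\alpha/j)$, and
\[
\frac{Q(m)}{m+1}-\frac{Q(m+1)}{m+2}=\frac{1+\alpha}{\alpha}\cdot\frac{\PP(\Lambda=m+1)}{m+2}.
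\]
Summing this identity gives $\E[(m+1)/(\Lambda+1)\mid\Lambda>m]=\alpha/(1+\alpha)$.

Let $r_g(t)\ge1$ be the time until the next reset of $g$. We will choose $\mathcal F_t$-measurable counters $0\le q_g(t)\le m_g(t)$. Between resets, a counter stays at $0$ for an initial period and then rises by one per step. Define
\[
s_{t,g}=-\frac{q_g(t)\,r_g(t)}{m_g(t)+r_g(t)+1}.
\]
Between resets the denominator equals $\Lambda+1$. Every increment of $s_{\cdot,g}$, including the one at a reset, is either $0$ or $(q+1-r)/(\Lambda+1)$, so it lies in $[-1,1]$. Since $r/(\Lambda+1)=1-(m+1)/(\Lambda+1)$, the formula above yields $\E[s_{t,g}\mid\mathcal F_t]=-q_g(t)/(1+\alpha)$. Therefore
\begin{equation}\label{eq:drift}
\E[z_{t+1,g}\mid\mathcal F_t]=-\frac{\E[q_g(t+1)\mid\mathcal F_t]-q_g(t)}{1+\alpha}.
\end{equation}
In both constructions the feedback at time $t$ is $\mathcal F_t$-measurable, so \eqref{eq:drift} determines the learner's expected payoff.

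We also use the following fact. If $G\ge2$ independent events each have probability at least $G^{-1/2}$, then at least two occur with probability at least $1/8$. To see this, split the events into two sets of size at least $G/3$. Each set contains an event that occurs with probability at least $1-e^{-\sqrt2/3}>3/8$.

\paragraph{Part (a)} Take $q_g=m_g$. Groups of age $0$ use independent private coins. All other groups share a uniform variable $\xi_t$ at step $t$, and a group of age $m\ge1$ is reset if $\xi_t\le\alpha/(m+1)$.

Among groups of positive age, an older group is thus reset no earlier than a younger one, and groups of equal age are reset together. The function $mr/(m+r+1)$ increases in both arguments. So ranking by need is the same as ranking by increasing age, which is $\mathcal F_t$-measurable.

Every age has conditional drift exactly $\varepsilon$. By~\eqref{eq:drift}, every learner has expected payoff $-\varepsilon T/(1+\alpha)$. With $m_*(t)=\min_gm_g(t)$, we also have $\E\max_gs_{T,g}=-\E m_*(T)/(1+\alpha)$.

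If $H_t=0$, the youngest group is reset whenever any group is, so $m_*$ has drift $\varepsilon$. If $H_t\ge1$, then $m_*$ rises from $0$ to $1$ only if no group of age $0$ is reset, so its drift is at most $\varepsilon^{H_t}$. The expected regret is therefore at least
\begin{equation}\label{eq:home}
\frac\varepsilon4\sum_{t=0}^{T-1}\PP(H_t\ge2).
\end{equation}

Fix $t$. Call a step $n\le t$ \emph{open} if a group having age $1$ after step $n$ would not be reset in steps $n+1,\dots,t$. This depends only on the shared variables, and has probability $Q(t-n+1)/\varepsilon$. The number $O_t$ of open steps satisfies
\[
\varepsilon\,\E O_t=\sum_{n=1}^tQ(n)=\prod_{n=1}^t\Big(1+\frac\varepsilon n\Big)-1\le e^{\varepsilon(1+\ln T)}-1,
\]
where the second equality follows by induction on $t$. Choose
\[
\varepsilon=\min\Big\{\frac12,\ \frac{\ln(1+\frac18\ln G)}{1+\ln T}\Big\}.
\]
By Markov's inequality, $\varepsilon O_t\le\frac14\ln G$ with probability at least $1/2$.

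A group has age $0$ at time $t$ if its private coin says ``reset'' at every open step. Given the shared variables, these events are independent across groups. Each has probability $(1-\varepsilon)^{O_t}\ge e^{-2\varepsilon O_t}$, which is at least $G^{-1/2}$ when $\varepsilon O_t\le\frac14\ln G$. Hence $\PP(H_t\ge2)\ge1/16$, and \eqref{eq:home} is at least $\varepsilon T/64$. This proves (a), because $\ln(1+\frac18\ln G)=\Theta(\ell(G))$.

\paragraph{Part (b)} Let the ages be independent. Call the group of least age, with ties broken by index, the \emph{youngest}. Let $q_g(t)$ be the time since $g$ last had age $0$ or was youngest.

If $g$ is youngest at time $t+1$ and has positive age, then no group was reset at that step, so $g$ was also youngest at time $t$. The counters therefore have the required form. The youngest group has need $0$ and is the top-ranked group. So the feedback is $\mathcal F_t$-measurable and $\max_gs_{T,g}=0$.

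If $q=q_g(t)\ge1$ and $m=m_g(t)$, then
\[
\E[q_g(t+1)\mid\mathcal F_t]=(q+1)\Big(1-\frac{\alpha}{m+1}\Big)\ge q+\varepsilon .
\]
If $q=0$, the drift is nonnegative. If also $H_t\ge2$, the drift is at least $\varepsilon\alpha\ge\varepsilon/2$. Indeed, the counter becomes $1$ whenever $g$ is not reset and some other group of age $0$ is. By~\eqref{eq:drift}, the expected regret is again at least~\eqref{eq:home}.

Let $\pi_t$ be the probability that a given group has age $0$ at time $t$. Conditioning on the last reset gives $\sum_{n\le t}\pi_nQ(t-n)=1$. Since $\sum_nQ(n)x^n=(1-x)^{-\varepsilon}$, we get $\sum_n\pi_nx^n=(1-x)^{\varepsilon-1}$. Thus
\[
\pi_t=\prod_{n=1}^t(1-\varepsilon/n)\ge e^{-2\varepsilon(1+\ln T)}.
\]
Taking $\varepsilon=\min\{1/2,\ \ln G/(4+4\ln T)\}$ gives $\pi_t\ge G^{-1/2}$. So $\PP(H_t\ge2)\ge1/8$, and the expected regret is at least $\varepsilon T/32$. \qed

\subsection{Diminishing returns (Theorem~\ref{thm:gini})}

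\paragraph{Part (a): the weights} For each pair $g<h$, split the times $0,\dots,T-1$ into maximal \emph{runs} on which the pair's order is constant. The sign of a run is $+1$ if $g$ is ranked above $h$, and $-1$ otherwise. Let $\varphi(n)=\max\{0,\ 2\ln n/\ln T-1\}$, which lies in $[0,1]$ for $1\le n\le T$.

If $t-1$ is the $n$th time of its run, let $\omega^{gh}_t$ be the sign of the run times $\varphi(n)$. The planner uses the index rule with
\[
p_t=\binom G2^{-1}\sum_{g<h}\omega^{gh}_t(e_g-e_h),
\]
where $e_g$ is the $g$th unit vector. For the analysis, define $\tilde\omega^{gh}_t$ and $\tilde p_t$ in the same way, but with $\varphi(n)$ replaced by $\varphi(m)$, where $m$ is the full length of the run. On the last run, replace it by $1$. Both $p_t$ and $\tilde p_t$ are admissible.

Let $y_t=s_{t,g}-s_{t,h}$. At the start of each run, $|y_t|\le2$. So each run other than the last contributes at least $-4\varphi(m)$ to $\sum_t\tilde\omega^{gh}_t(y_t-y_{t-1})$. At most $\sqrt T$ runs have $\varphi(m)>0$. The last run contributes at least $|y_T|-6$. Averaging over pairs shows that $(\tilde p_t)$ has weight regret at most $4\sqrt T+6$.

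We have $\varphi(m)-\varphi(n)\le2\ln(m/n)/\ln T$ and $\sum_{n\le m}\ln^2(m/n)\le2m$. Apply these to each run, using $m=T$ for the last one. This gives $\sum_t(\tilde\omega_t^{gh}-\omega^{gh}_t)^2\le16T/\ln^2T$. By Jensen's inequality over pairs, $\delta_t=\|\tilde p_t-p_t\|_1$ satisfies
\begin{equation}\label{eq:close}
\sum_t\delta_t^2\le64\,T/\ln^2T .
\end{equation}

\paragraph{Part (a): stability} The entries of $p_t$ sum to zero and $\|p_t\|_1\le2$, so $\Gamma_i(p_t)\ge2\lambda-1\ge1/2$. Hence $f_{p_t}$ is $(\sigma/2)$-strongly concave on $\{\eff\in[0,1]^N:\sum_i\beta_i\le B\}$. Let $\eff^\circ$ maximize it on this set. Then
\[
\Delta(\eff):=f_{p_t}(\eff^\circ)-f_{p_t}(\eff)\ge\frac\sigma4\|\eff-\eff^\circ\|_2^2 .
\]
Since $\sum_i|\Gamma_i(\tilde p_t)-\Gamma_i(p_t)|\le\delta_t$, the function $\eta=f_{\tilde p_t}-f_{p_t}$ satisfies
\[
|\eta(\eff)-\eta(\eff^\circ)|\le L\delta_t\|\eff-\eff^\circ\|_2\le L^2\delta_t^2/\sigma+\Delta(\eff).
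\]
Applying this at $\eff_t$ and at the action attaining $h(\tilde p_t)$ gives
\[
h(\tilde p_t)-f_{\tilde p_t}(\eff_t)\le2L^2\delta_t^2/\sigma+2\Delta(\eff_t).
\]
Rounding $\eff^\circ$ down to the grid shows that $\Delta(\eff_t)\le h(p_t)-f_{p_t}(\eff_t)+2NL/(J-1)$. Now apply Lemma~\ref{lem:reduction}(a) to $(\tilde p_t)$ and Lemma~\ref{lem:reduction}(b) to $(p_t)$, and use~\eqref{eq:close}. The regret is $O\big(L^2T/(\sigma\ln^2T)+NLT/J+\mathcal E_T+\sqrt T\big)$, as claimed.

\paragraph{Part (b)} Let group $i$ live at location $i$, let $B=1$, and let $\mu_i(\beta)=\beta-\beta^2/2$, observed without noise. For an action, write $x=\mu_1(\beta_1)-\mu_2(\beta_2)\in[-\frac12,\frac12]$.

The effort vector $(\frac12+x,\frac12-x)$ has difference $x$ and reward $\frac34-x^2$. No feasible action with difference $x$ has larger reward, since it would need more effort at both locations. Conversely, a lottery over two adjacent grid points attains any mean difference $x\in[-\frac12,\frac12]$ with mean reward at least $\frac34-x^2-(J-1)^{-2}$.

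Let $s^*_t$ be the random sequence from Theorem~\ref{thm:lower}(a) with $G=2$. Put $y_t=s^*_{t,1}-s^*_{t,2}$ and $\zeta_t=y_t-y_{t-1}\in[-2,2]$, and fix $\delta\in(0,1/6]$. When the planner plays an action with difference $x_t$, the adversary chooses pressures with $a_{t,1}-a_{t,2}=x_t+\delta\zeta_t$. Then $s_{t,1}-s_{t,2}=\delta y_t$, so the planner sees the rankings of $s^*_t$, and
\[
V\le\tfrac34\sum_t\big(\tfrac34-x_t^2\big)-\tfrac\delta4|y_T| .
\]

Let $x_t'$ be $x_t$ clipped to $[-\frac16,\frac16]$. The oracle can choose the mean difference $x_t'+\delta\zeta_t$, so
\[
v(a_t)\ge\tfrac34\big(\tfrac34-(x_t'+\delta\zeta_t)^2-(J-1)^{-2}\big)-\tfrac14|x_t-x_t'| .
\]
Since $\frac34(x_t^2-x_t'^2)\ge\frac14|x_t-x_t'|$, we obtain
\[
\sum_tv(a_t)-V\ge\frac\delta4\Big(|y_T|-\sum_t6x_t'\zeta_t\Big)-3\delta^2T-\frac{T}{(J-1)^2}.
\]
The expression in parentheses is twice the regret on $s^*$ of the learner who plays $(\frac12+3x_t',\frac12-3x_t')$. By the proof of Theorem~\ref{thm:lower}(a), its expectation is at least $2cT/\ln T$. Choosing $\delta=c/(12\ln T)$ gives $\Regret_T\ge c^2T/(48\ln^2T)-T^{1/3}$ for large $T$. \qed

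\subsection{Steady pressure (Theorem~\ref{thm:steady})}

\paragraph{Part (a): setup} The planner knows the vector $y_t$ with entries $y_{t,g}=\sum_{n\le t}\sum_id_{gi}X_i^{(n)}$. Put $x_t=t\bar a-y_t$. The process $s_t-x_t$ is a martingale with bounded increments. So for some $\varepsilon=O(\sqrt{T\log(GT)})$ with $\varepsilon\ge1$, we have $\|s_t-x_t\|_\infty\le\varepsilon$ for all $t$ with probability at least $1-1/T$.

We will choose admissible weights $p_t$ from the past and use the index rule. Applying~\eqref{eq:dual} to $\bar a$, and then Lemma~\ref{lem:reduction}(b), gives
\[
Tv(\bar a)-\E V\le O(\mathcal E_T)+(1-\lambda)\,\E\Big[\Phi(s_T)-\sum_t\ip{p_t}{x_t-x_{t-1}}\Big].
\]
It suffices to bound the bracket on the high-probability event, since the complement contributes $O(1)$. The first round also contributes $O(1)$, whatever admissible $p_1$ is used.

\paragraph{Part (a): blocks} Split the times $t\ge1$ into phases $[m,2m)$ for $m=1,2,4,\dots$. At time $t$ in a phase, join two groups by an edge if their order has reversed during $[m,t]$. Call the connected components \emph{blocks}.

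A group outside a block never reverses with a member of it. It also cannot lie between two members, since it would then lie permanently between the ends of some edge, and those ends could not have reversed. So each block occupies a fixed set of consecutive positions throughout $[m,t]$.

Let $F$ be the convex hull of the permutations of $w$ that give each block the weights of its own positions. Put $\Phi_F(s)=\max_{p\in F}\ip ps$. Then $\Phi(s_n)=\Phi_F(s_n)$ for all $n\in[m,t]$. An \emph{epoch} is a maximal stretch of a phase on which the blocks do not change. Blocks only merge, so a phase has at most $G$ epochs.

\paragraph{Part (a): the weights} At the start of an epoch, choose $\hat a\in[0,1]^G$ such that
\[
\big|n(\hat a_g-\hat a_h)-(y_{n,g}-y_{n,h})\big|\le4\varepsilon
\]
whenever $g$ and $h$ have reversed at a time $n$ of this phase. If no such vector exists, choose $\hat a$ arbitrarily. On the high-probability event $\bar a$ satisfies these constraints, because $|s_{n,g}-s_{n,h}|\le2$ at a reversal.

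The error $e=\hat a-\bar a$ therefore varies by at most $8\varepsilon/m$ along an edge, and by at most $8G\varepsilon/m$ within a block. All vectors in $F$ have the same sum on each block. Hence there is a constant $\gamma$ with
\begin{equation}\label{eq:flat}
|\ip pe-\gamma|\le16G\varepsilon/m\qquad\text{for all }p\in F.
\end{equation}
At each time $t$ in the epoch, put $\hat x_t=t\hat a-y_t=x_t+te$, and let $p_{t+1}$ attain
\[
\tilde\Phi(\hat x_t):=\max_{p\in F}\Big\{\ip p{\hat x_t}-\tfrac{\sqrt T}2\|p\|_2^2\Big\}.
\]
The function $\tilde\Phi$ is within $2\sqrt T$ of $\Phi_F$. Its gradient is the maximizer and is $T^{-1/2}$-Lipschitz. Also $\|\hat x_{t+1}-\hat x_t\|_2^2\le G$. So over an epoch $[t_0,t_1)$,
\[
\Phi_F(\hat x_{t_1})-\Phi_F(\hat x_{t_0})\le\sum_{t=t_0+1}^{t_1}\ip{p_t}{\hat x_t-\hat x_{t-1}}+2\sqrt T+\frac{G(t_1-t_0)}{2\sqrt T}.
\]

Now replace $\hat x$ by $x$. By~\eqref{eq:flat} and $t_1\le2m$, each side changes by $-(t_1-t_0)\gamma+O(G\varepsilon)$. Moreover $\Phi_F(x_t)=\Phi(s_t)+O(\varepsilon)$ for $t\in\{t_0,t_1\}$. Summing over the $O(G\log T)$ epochs bounds the bracket by $O(G^2\varepsilon\log T)$, which proves (a).

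\paragraph{Part (b)} Let $C=\{s:s_1>\dots>s_G\}$. Suppose $\nabla\Phi$ took the same value at every point of $C$ where it exists. Then $\Phi$ would be linear on the closure of $C$, and by symmetry it would be a weighted sum of the sorted entries. Convexity would force the weights to be nonincreasing, contrary to our assumption.

So there are points of differentiability $s,s'\in C$, a group $g$ and a number $\xi$ with
\[
\partial_g\Phi(s)<\xi<\partial_g\Phi(s').
\]
By homogeneity we may assume $\|s\|_\infty,\|s'\|_\infty\le1/2$.

Use four locations, effort levels $\{0,1\}$, budget $1$, noiseless observations and a small $\delta>0$.
\begin{itemize}[leftmargin=*,topsep=2pt,itemsep=0pt]
\item Location 1 holds a fraction $2\delta$ of group $g$ and has $\mu_1(\beta)=\beta/2$.
\item Location 2 holds no animals and has $\mu_2(\beta)=\big(\frac12+\frac{1-\lambda}\lambda\delta\xi\big)\beta$.
\item Location 3 holds half of every group and has $\mu_3\equiv1$.
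\item Location 4 holds the remaining animals and has $\mu_4\equiv0$.
\end{itemize}
The pressure is the constant $\frac12\mathbf 1+s$ in the first instance and $\frac12\mathbf 1+s'$ in the second. For small $\delta$, the needs lie in $C$ at every time $t\ge1$, whatever the planner does. So her observations are the same in both instances.

Any action that does not patrol location 1 is weakly dominated by patrolling location 2. If location 1 is patrolled in a fraction $q$ of the rounds, then in the first instance
\[
V/T\le\lambda\big(1+\mu_2(1)\big)+(1-\lambda)\psi_s(q),\qquad \psi_s(q)=-q\delta\xi-\Phi(s-q\delta e_g).
\]
The same holds in the second instance with $s'$ in place of $s$. The oracle attains the maximum of the right side over $q\in[0,1]$.

By convexity, $\psi_s(0)-\psi_s(q)\ge q\delta(\xi-\partial_g\Phi(s))$. Put $\kappa=\partial_g\Phi(s')-\xi>0$. Convexity also gives $\psi_{s'}(q)\le\psi_{s'}(0)+q\delta\kappa$. For small $\delta$, differentiability gives $\psi_{s'}(1)\ge\psi_{s'}(0)+\frac34\delta\kappa$.

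The distribution of $q$ is the same in both instances. If $\E q\ge1/2$, regret is linear in the first. Otherwise it is at least $(1-\lambda)\delta\kappa T/4$ in the second. \qed

\end{document}
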